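# Imposing side constraints on arbitrary $0-1$ polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a set of $n$-dimensional binary vectors, and impose the constraint $x\in K$ on $n$ coordinates of a $0-1$ polytope, which may have further coordinates. Suppose that $K$ is defined by a fixed number of linear inequalities, or by a system $a\le Ax\le b$ with $A\ge0$, or that it is an independence system. We show that the constraint preserves polynomial-size linear extended formulations of all $0-1$ polytopes if and only if $K$ is the union of polynomially many faces of the hypercube. For unrestricted $K$, we show that the least number of such faces is, within a factor $\mathcal O(n^2)$, the largest ratio by which the constraint increases the extension complexity of a $0-1$ polytope of any size.

## 1 Introduction

Let $B:=\{0,1\}^n$ and let $K\subseteq B$ be nonempty. For a polytope $P\subseteq\mathbb R^n\times\mathbb R^q$ with binary vertices, where $q\ge0$ is arbitrary, let

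$$P[K]:=conv\{(x,u)\in vert(P):\ x\in K\}.$$

For which side constraints $K$ does $P[K]$ have a compact extended formulation whenever $P$ has one?

One sufficient condition is known. Let $\mu(K)$ be the least number of faces of $[0,1]^n$ whose vertex sets have union $K$, and let $xc$ denote extension complexity. Each of these faces determines a face of $P$, so disjunctive programming [3] gives

$$xc(P[K])\le\mu(K)\,(xc(P)+1).\tag{1}$$

This was observed by Angulo, Ahmed, Dey and Kaibel [2, Proposition 17]. It covers both kinds of sets studied in [1]. The complement of a list of $m$ points has $\mu\le mn$ [2, Proposition 15]. A two-sided knapsack set with superincreasing weights [1, 9] is an interval of the lexicographic order, and so has $\mu\le2n$.

We prove that this condition is also necessary for a large class of constraints. Call $K$ *$r$-sided* if it is the intersection of $r$ sets, each of which is down-closed after some coordinates are complemented. Independence systems are one-sided. Systems $a\le Ax\le b$ with $A\ge0$ and any number of rows are two-sided. Any $r$ linear inequalities define an $r$-sided set.

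Our main result is that, for fixed $r$, an $r$-sided constraint preserves compact formulations if and only if $\mu(K)$ is polynomial in $n$ (Theorem 10). No assumption is made on how $K$ is given. If $K$ is one-sided and $conv(K)$ has a compact formulation, then (1) is tight up to a polynomial factor for some compact $P$ (Theorem 9). It follows that knapsack weights which preserve compactness for every right-hand side must grow at the superincreasing rate, up to a polynomial factor (Corollary 11). Under an exponential hardness assumption for maximum cut, the same dichotomy holds for linear optimization by polynomial-size circuits (Corollary 12).

For unrestricted $K$ we prove two weaker converses (Theorem 13). The factor $\mu(K)$ in (1) is best possible within $\mathcal O(n^2)$, and deterministic optimization over $P[K]$ takes exactly $\mu(K)$ calls to an optimization oracle for $P$ in the worst case. The first statement uses a polytope of exponential dimension, and we do not know whether Theorem 10 holds without a bound on $r$. All our lower bounds use the additional coordinates $u$.

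The earlier lower bounds known to us concern particular pairs of $P$ and $K$. Examples are certain knapsack constraints on the cube [12], a cardinality equation on the bipartite perfect matching polytope [8], and the removal of the vertices of one facet from a specially built polytope [2, Theorem 18]. In the positive direction, [6] extends the construction behind (1) from unions of faces to Boolean formulas, which in general gives a relaxation of $P[K]$.

Our approach starts from the idea in [2, Theorem 18] of placing a hard set between two easy layers. For a general $K$, the layer that the constraint removes may itself be hard to describe. We hide it in turn between two further layers, and show that this process ends after $n$ steps.

## 2 Faces and maximal elements

Let $N:=\{1,\dots,n\}$. We write $\mathbf 1$ for the vector of ones and $|x|$ for the sum of the entries of $x$. Faces of $[0,1]^n$ are taken to be nonempty, and a face $F$ *lies in* $K$ if $F\cap B\subseteq K$. If $F$ fixes $x_i=y_i$ for $i\in I$, we put $dist(x,F):=\sum_{i\in I}|x_i-y_i|$. This function is affine on $[0,1]^n$.

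The extension complexity $xc(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set has $Q$ as an affine image. It does not increase when we pass to a face or to an affine image. We abbreviate $xc(conv(K))$ by $xc(K)$. We use three standard facts.

**(F1)** For polytopes $Q_1,\dots,Q_k$, we have $xc(conv(\bigcup_iQ_i))\le\sum_i(xc(Q_i)+1)$ [3].

**(F2)** For a nonempty polytope $Q$, the set $\{(x,\gamma):\ x^\top y\le\gamma\ \ \forall y\in Q\}$ has an extended formulation with at most $xc(Q)+1$ inequalities [11].

**(F3)** Let $X$ be a finite set of points and $\rho:=xc(conv(X))$. There are functions $f_1,\dots,f_\rho:X\to\mathbb R_+$ such that every affine function that is nonnegative on $X$ agrees on $X$ with a nonnegative combination of $f_0:=1$ and $f_1,\dots,f_\rho$ [13].

**Definition 1.** *A set $K\subseteq B$ is down-closed if $x\in B$, $y\in K$ and $x\le y$ imply $x\in K$. It is $r$-sided if $K=K^1\cap\dots\cap K^r$, where each $K^k$ becomes down-closed when the coordinates in some $I_k\subseteq N$ are complemented.*

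**Definition 2.** *A sequence of nonempty sets $K_n\subseteq\{0,1\}^n$ preserves compactness if $xc(P_n[K_n])$ is polynomially bounded in $n$ for every sequence of $0-1$ polytopes $P_n$ whose number of coordinates and extension complexity are polynomially bounded in $n$.*

Let $\lambda(K)$ be the number of maximal elements of $K$ in the componentwise order. A face lying in $K$ contains at most one of them, so $\lambda(K)\le\mu(K)$. If $K$ is down-closed, then it is covered by the faces $[0,y]$ with $y$ maximal, and $\lambda(K)=\mu(K)$. For $r$-sided sets we can also pass from faces to maximal elements.

**Lemma 3.** *Let $K$ be nonempty and $r$-sided. There is a set $K^*\subseteq\{0,1\}^{2n}$ with $\lambda(K^*)\ge\mu(K)$ that is defined by $r$ copies of the constraint $K$, each placed on $n$ distinct, possibly complemented, coordinates.*

*Proof.* For $l,h\in B$, let $x^k(l,h)$ agree with $l$ on $I_k$ and with $h$ on $N\setminus I_k$. Define

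$$K^*:=\{(\mathbf 1-l,h):\ l,h\in B,\ \ x^k(l,h)\in K\ \text{ for }k=1,\dots,r\}.$$

Suppose $l\le h$. Then $x^k(l,h)$ is a vertex of the face $[l,h]$, and if it belongs to $K^k$, then the whole face lies in $K^k$. Hence $(\mathbf 1-l,h)\in K^*$ if and only if $[l,h]$ lies in $K$. Moreover, $(\mathbf 1-l',h')\ge(\mathbf 1-l,h)$ implies $l'\le l\le h\le h'$. Thus every inclusion-maximal face lying in $K$ gives a maximal element of $K^*$. These faces cover $K$. $\square$

It therefore suffices to construct a polytope $P$ that is not much harder than $conv(K)$, and for which $P[K]$ needs about $\lambda(K)$ inequalities.

## 3 Hiding a set between two layers

Fix an integer $L\ge1$. For $x\in[0,1]^n$, let $E(x)\in[0,1]^{2nL}$ consist of $L$ copies of $(x,\mathbf 1-x)$. The map $E$ is affine and $|E(x)|=nL$. The *lift* of a point $w=(x,u)$ is the point $(x,u,E(x))$.

**Definition 4.** *For $M\subseteq B\times\{0,1\}^q$ and $W\subseteq B$, let $\Gamma(M,W)$ be the set of points $(x,u,z)\in\{0,1\}^{n+q+2nL}$ satisfying at least one of the following conditions:*

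*(i) $(x,u)\in M$ and $z=E(x)$;*

*(ii) $|z|\ge nL+1$;*

*(iii) $x\in W$.*

If $W\cap K=\emptyset$, then the constraint $x\in K$ removes layer (iii). The inequality $|z|\ge nL$ becomes valid, and it is tight exactly at the remaining points of type (i). The next two lemmas show that while layer (iii) is present, $M$ needs to be described only near the faces that avoid $W$.

**Lemma 5.** *Let $s$ be an affine function that is nonnegative on $\Gamma(\emptyset,W)$, and let $\sigma(x,u):=s(x,u,E(x))$. Suppose that the minimum of $\sigma$ over $[0,1]^{n+q}$ is $-\Delta<0$, attained at the binary point $y$. On this cube, write*

$$\sigma(w)=-\Delta+\sum_{i=1}^{n+q}c_i|w_i-y_i|,\qquad c\ge0.$$

*Then the face $F:=\{x\in[0,1]^n:\ x_i=y_i\text{ for all }i\in N\text{ with }c_i>L\Delta\}$ is disjoint from $W$.*

*Proof.* Write $y=(x^0,u^0)$. Changing a zero of $E(x^0)$ to one turns the lift of $y$ into a point of type (ii). Hence every $z$-coordinate at which $E(x^0)$ vanishes has coefficient at least $\Delta$ in $s$.

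Suppose that $v\in F\cap W$ differs from $x^0$ in $k$ coordinates. Then $\sigma(v,u^0)\le-\Delta+kL\Delta$. The vector $E(v)$ has exactly $kL$ ones at positions where $E(x^0)$ vanishes. Changing them to zero turns the lift of $(v,u^0)$ into a point of type (iii) at which $s\le-\Delta$, a contradiction. $\square$

**Lemma 6.** *Let $w=(x,u)\in[0,1]^{n+q}$. Suppose that for every face $F$ with $F\cap W=\emptyset$ and $dist(x,F)<1/L$, there is $w'\in conv(M)$ such that*

$$\|w-w'\|_1\le(L-1)\,dist(x,F).$$

*Then the lift of $w$ belongs to $conv(\Gamma(M,W))$.*

*Proof.* Otherwise some affine function $s$ is nonnegative on $\Gamma(M,W)$ and negative at the lift of $w$. Take $\sigma,\Delta,y,c,F$ as in Lemma 5, and let $\varepsilon:=dist(x,F)$. From $0>\sigma(w)\ge-\Delta+L\Delta\varepsilon$ we get $\varepsilon<1/L$, so the hypothesis provides a point $w'$.

Truncate the coefficients of $\sigma$ to obtain

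$$\sigma'(t):=-\Delta+\sum_{i=1}^{n+q}\min\{c_i,\Delta\}\,|t_i-y_i|,$$

which is affine on the cube. At a binary point, either $\sigma'$ equals $\sigma$ or some term of the sum equals $\Delta$. Thus $\sigma'\ge0$ on $M$, and so $\sigma'(w')\ge0$. Every coordinate fixed by $F$ loses at least $(L-1)\Delta$ in the truncation. Therefore

$$\sigma(w)\ \ge\ \sigma'(w)+(L-1)\Delta\varepsilon\ \ge\ \sigma'(w')-\Delta\|w-w'\|_1+(L-1)\Delta\varepsilon\ \ge\ 0,$$

a contradiction. $\square$

**Theorem 7.** *Let $K\subseteq B$ be nonempty, let $S$ be its set of maximal elements, and let $\varphi:B\to\{0,1\}^p$ be linear over $GF(2)$, where $p\ge1$. There is a $0-1$ polytope $P$ with $\mathcal O(n^3p)$ coordinates such that*

*(a) a face of $P[K]$ projects onto $conv(\varphi(S))$;*

*(b) $xc(P)=\mathcal O(n\,xc(K)+n^4p)$;*

*(c) linear optimization over $P$ takes polynomial time, given the matrix of $\varphi$ and an oracle for linear optimization over $K$.*

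*Proof.* Let $V$ be the set of binary points that lie below no element of $K$, that is,

$$V:=\{x\in B:\ x^\top(\mathbf 1-y)\ge1\ \ \forall y\in K\}.$$

For $j\in N$, let $V_j:=\{x\in V:\ |x|\ge j\}$. Since $0\notin V$, we have $V_1=V$. Set $L:=(n+1)(p+1)+1$ and define

$$M_0:=\{(x,\varphi(x)):\ x\in S\},\qquad M_j:=\Gamma(M_{j-1},V_j)\quad(j\in N),\qquad P:=conv(M_n).$$

The points of $M_j$ have $n+q_j$ coordinates, where $q_j:=p+2jnL=\mathcal O(n^3p)$.

Each $V_j$ is disjoint from $K$. By the remark after Definition 4, the lift of $conv(M_{j-1})[K]$ is a face of $conv(M_j)[K]$. As $S\subseteq K$, induction shows that $P[K]$ has a face isomorphic to $conv(M_0)$. This proves (a).

For (b) and (c), we replace $M_0$ and the layers of type (iii) by relaxations. For $l=1,\dots,p$, let $\Pi_l:=conv\{(v,\varphi_l(v)):\ v\in B\}$. Define

$$R_0:=\left\{(x,u)\in[0,1]^{n+p}:\begin{array}{ll}x^\top(\mathbf 1-y)\ge1-x_i&\forall i\in N,\ \forall y\in K\text{ with }y_i=1\\ (x,u_l)\in\Pi_l&\forall l\end{array}\right\},$$

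and for $j\in N$ define

$$R_j:=\left\{(x,u)\in[0,1]^{n+q_j}:\ |x|\ge j,\ \ x^\top(\mathbf 1-y)\ge1\ \ \forall y\in K\right\}.$$

For $j\in N$, the polytope $R_j$ contains $V_j\times\{0,1\}^{q_j}$. We also have $M_0\subseteq R_0$. Indeed, if $x\in S$, $y\in K$, $x_i=0$ and $y_i=1$, then $x\not\le y$ by maximality, so $x^\top(\mathbf 1-y)\ge1$.

*Claim:* For each $j\in\{0,\dots,n-1\}$, the lift of $R_j$ is contained in $conv(M_{j+1})$.

We verify the hypothesis of Lemma 6 with $M=M_j$ and $W=V_{j+1}$. Let $(x,u)\in R_j$, and let $F$ be a face with $F\cap V_{j+1}=\emptyset$ and $\varepsilon:=dist(x,F)<1$. Let $v$ be the componentwise largest vertex of $F$. The zeros of $v$ are fixed in $F$, so

$$x^\top(\mathbf 1-v)\le\varepsilon<1.\tag{2}$$

Case 1: $j\ge1$.

If $v\le y$ for some $y\in K$, then (2) gives $x^\top(\mathbf 1-y)<1$, contrary to the definition of $R_j$. Thus $v\in V$. Also $|v|\ge v^\top x\ge|x|-\varepsilon>j-1$. Since $v\notin V_{j+1}$, we conclude that $|v|=j$. Hence

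$$v^\top(\mathbf 1-x)=j-|x|+x^\top(\mathbf 1-v)\le\varepsilon,$$

and so $\|x-v\|_1\le2\varepsilon\le(L-1)\varepsilon$. The point $w':=(v,u)$ belongs to $conv(M_j)$ because $v\in V_j$.

Case 2: $j=0$.

Here $v\notin V$, so $v\le y$ for some $y\in S$. If $y_i=1$ and $v_i=0$ for some $i$, then

$$x^\top(\mathbf 1-v)\ge x_i+x^\top(\mathbf 1-y)\ge1,$$

contrary to (2). Thus $v=y\in S$. The inequalities of $R_0$ for $y=v$ now give $1-x_i\le\varepsilon$ whenever $v_i=1$. Together with (2), this yields $\|x-v\|_1\le(n+1)\varepsilon$.

The inequality $|u_l-\varphi_l(v)|\le\|x-v\|_1$ is linear on the cube and holds at the vertices of $\Pi_l$, so it holds on $\Pi_l$. Hence $w':=(v,\varphi(v))\in M_0$ is at distance at most $(p+1)(n+1)\varepsilon=(L-1)\varepsilon$ from $(x,u)$. This proves the claim. $\Diamond$

Every point of $R_n$ has $x=\mathbf 1\in V_n$, so $R_n\subseteq P$. Let $H_j$ be the convex hull of the points of type (ii) in $M_j=\Gamma(M_{j-1},V_j)$. It is described by the bounds and one cardinality inequality. Let $\widehat R_j$ and $\widehat H_j$ be obtained by lifting $R_j$ and $H_j$ a total of $n-j$ times. We have shown that all these polytopes are contained in $P$, and by construction they cover $M_n$. Thus

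$$P=conv\left(\bigcup_{j=0}^n\widehat R_j\ \cup\ \bigcup_{j=1}^n\widehat H_j\right).\tag{3}$$

Each $\Pi_l$ has a flow formulation of size $\mathcal O(n)$ that records the running parity [4]. Applying (F2) to the nonempty faces $conv(K)\cap\{y_i=1\}$ gives $xc(R_0)\le n\,xc(K)+\mathcal O(np)$. For $j\in N$, we similarly have $xc(R_j)\le xc(K)+\mathcal O(n^3p)$ and $xc(H_j)=\mathcal O(n^3p)$. Now (b) follows from (3) and (F1).

Finally, the inequalities indexed by $y$ can be separated by maximizing $x^\top y$ over $K$ or over $\{y\in K:\ y_i=1\}$, and the oracle does both. By the equivalence of separation and optimization [7], we can optimize over each polytope in (3) in polynomial time. Perturbing the objective so that its optimum over $P$ is unique produces an optimal vertex. This proves (c). $\square$

## 4 Extension complexity of $P[K]$

We now choose $\varphi$ so that $conv(\varphi(S))$ has large extension complexity for every large set $S$. The tool is an averaging argument for nearly orthogonal vectors. Let $\eta:=1/(2000n^2)$.

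**Lemma 8.** *Let $X$ be a set of $m\le2^n$ Euclidean unit vectors with $|v^\top v'|\le\eta$ for all distinct $v,v'\in X$. Then $xc(conv(X))>\eta m/2-1$.*

*Proof.* Suppose not. Take the functions $f_j$ from (F3), discard those that vanish identically, and scale the others to have sum one. In particular $f_0=1/m$. There are at most $\eta m/2$ functions, and each exceeds $\eta$ at fewer than $1/\eta$ points. Hence

$$A:=\{v\in X:\ f_j(v)\le\eta\ \ \forall j\}$$

has at least $m/2$ elements. The vectors $b_j:=\sum_{v\in A}f_j(v)\,v$ satisfy $\|b_j\|_2^2\le\sum_{v\in A}f_j(v)^2+\eta\le2\eta$.

For a vector $g$, let $\beta:=\max_{v\in X}|g^\top v|$ and $\gamma:=\max_j|g^\top b_j|$. By (F3), there are $\alpha_j\ge0$ such that

$$\beta+g^\top v=\sum_j\alpha_jf_j(v)\qquad\forall v\in X.$$

Summing over $X$ gives $\sum_j\alpha_j\le2\beta m$. Multiplying by $g^\top v$ and summing over $A$ gives

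$$\sum_{v\in A}(g^\top v)^2=\sum_j\alpha_j\,g^\top b_j-\beta m\,g^\top b_0\le3m\beta\gamma.\tag{4}$$

Now let $g$ be a standard Gaussian vector. A centered Gaussian variable $Z$ of variance at most $\tau^2$ has $\mathbb E\exp(Z^2/4\tau^2)\le\sqrt2$. By Jensen's inequality, the largest square among at most $2^n$ such variables has expectation at most $4\tau^2\ln(2^n\sqrt2)\le5n\tau^2$. Thus $\mathbb E\beta^2\le5n$ and $\mathbb E\gamma^2\le10n\eta$. Taking expectations in (4) and using the Cauchy–Schwarz inequality, we obtain

$$\frac m2\le15mn\sqrt{2\eta}=\frac{15m}{\sqrt{1000}}<\frac m2,$$

a contradiction. $\square$

**Theorem 9.** *For every nonempty $K\subseteq B$, there is a $0-1$ polytope $P$ with $\mathcal O(n^8)$ coordinates such that*

$$xc(P)=\mathcal O(n\,xc(K)+n^9)\qquad\text{and}\qquad xc(P[K])\ge\frac{\lambda(K)}{4000n^2}-1.$$

*If $K$ is one-sided, then $\lambda(K)$ can be replaced by $\mu(K)$.*

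*Proof.* Let $p:=\lceil2(n+1)/\eta^2\rceil=\mathcal O(n^5)$, and choose the linear map $\varphi$ uniformly at random. For nonzero $x\in B$, the signs $(-1)^{\varphi_l(x)}$ are independent and uniform. By Hoeffding's inequality, their average exceeds $\eta$ in absolute value with probability at most $2e^{-p\eta^2/2}<2^{-n}$. Fix $\varphi$ so that this happens for no nonzero $x$.

By linearity, the unit vectors $(\mathbf 1-2\varphi(x))/\sqrt p$ with $x\in S$ have pairwise inner products in $[-\eta,\eta]$. Theorem 7 and Lemma 8 give the two bounds. If $K$ is one-sided, we first complement coordinates to make it down-closed, so that $\lambda=\mu$. $\square$

For example, the constraint $|x|\le k$ turns a polytope with a formulation of size $\mathcal O(n^9)$ into one that needs at least $\binom nk/(4000n^2)-1$ inequalities.

**Theorem 10.** *Fix $r$. A sequence of nonempty $r$-sided sets $K_n\subseteq\{0,1\}^n$ preserves compactness if and only if $\mu(K_n)$ is polynomially bounded.*

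*Proof.* Sufficiency is (1). Suppose that the sequence preserves compactness, and let $K_n^*$ be given by Lemma 3. Permuting and complementing coordinates does not change extension complexity. Applying Definition 2 a total of $r$ times, we see that the constraints $K_n^*$ also preserve compactness.

Imposing them on the cubes $[0,1]^{2n}$ shows that $xc(K_n^*)$ is polynomially bounded. The polytopes $P_n$ that Theorem 9 provides for $K_n^*$ therefore have polynomially many coordinates and polynomial extension complexity. Hence $xc(P_n[K_n^*])$ is polynomially bounded, and by Theorem 9 so is $\lambda(K_n^*)\ge\mu(K_n)$. $\square$

Thus a matroid constraint preserves compactness exactly when it has polynomially many bases, and a conflict graph does so exactly when it has polynomially many maximal stable sets. For the knapsack sets $K_w^\le(b):=\{x\in B:\ w^\top x\le b\}$, the theorem forces the growth rate of a superincreasing sequence.

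**Corollary 11.** *For each $n$, let $w=w^n$ be an integer vector with $0<w_1\le\dots\le w_n$. If the sets $K^\le_{w^n}(b_n)$ preserve compactness for every choice of integers $b_n\ge0$, then there is a constant $c$ such that*

$$w_k\ge n^{-c}\,2^{k-j}\,w_j\qquad\text{for all }n\text{ and all }1\le j<k\le n.$$

*Proof.* Consider the $2^{k-j}$ points with $x_i=1$ for $i<j$, $x_j=0$, and $x_i=0$ for $i>k$. Their weights are covered by at most $nw_k/w_j$ half-open intervals of length $w_j$. Some interval contains the weights of at least $2^{k-j}w_j/(nw_k)$ points. Let $b$ be the largest of these weights.

Every item missing from one of these points weighs at least $w_j$, so all of them are maximal in $K_w^\le(b)$. The result follows from Theorem 10, with $b_n$ chosen to maximize $\lambda(K^\le_{w^n}(b_n))$. $\square$

The construction also applies to algorithms. Call a sequence of $0-1$ polytopes with polynomially many coordinates *tractable* if an optimal vertex for a linear objective can be computed by Boolean circuits of size polynomial in $n$ and the encoding length of the objective.

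**Corollary 12.** *Assume that, for some $\delta>0$ and all large $d$, computing the maximum cut value of $d$-node graphs requires circuits of size $2^{\delta d}$. Fix $r$, and let the sets $K_n$ be nonempty and $r$-sided. Then $(P_n[K_n])$ is tractable for every tractable $(P_n)$ if and only if $\mu(K_n)$ is polynomially bounded.*

*Proof.* For sufficiency, optimize over each face of a smallest cover, using a large multiple of $dist(x,F)$ as a penalty.

For necessity, we argue as in Theorem 10. The constraints $K_n^*$ preserve tractability, and so $conv(K_n^*)$ is tractable. Let $S$ be the set of maximal elements of $K_n^*$, and let $\lambda$ be its size. We need only consider those $n$ with $\lambda>16$. Let $d$ be the largest integer with $4^d<\lambda$.

A uniformly random affine map $GF(2)^{2n}\to GF(2)^d$ has pairwise independent values. By Chebyshev's inequality, the image of $S$ misses a given point with probability at most $2^d/\lambda<2^{-d}$. Hence some affine map sends $S$ onto $GF(2)^d$, and so does its linear part $C$.

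Put $\varphi_{ij}(x):=(Cx)_i+(Cx)_j \bmod 2$ for $i<j$. Then $\varphi(S)$ is the set of all cut vectors of the complete graph on $d$ nodes. The polytopes $P_n$ of Theorem 7 are tractable by part (c), and therefore so are the $P_n[K_n^*]$. Every face of a $0-1$ polytope is exposed by a vector of polynomial encoding length. By part (a), maximum cut on $d$ nodes has circuits of size $n^{\mathcal O(1)}$. Thus $d=\mathcal O(\log n)$, and $\mu(K_n)\le\lambda\le4^{d+1}$ is polynomially bounded. $\square$

## 5 Unrestricted side constraints

For general $K$, the number $\lambda(K)$ can be much smaller than $\mu(K)$. Nevertheless, a single application of Definition 4 shows that $\mu(K)$ governs the cost of the constraint relative to the cost of $P$.

**Theorem 13.** *Let $K\subseteq B$ be nonempty.*

*(a) There is a $0-1$ polytope $P$ with $2^{\mathcal O(n)}$ coordinates such that*

$$xc(P[K])\ge\frac{c\,\mu(K)}{n^2}\,(xc(P)+1),$$

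*where $c>0$ is an absolute constant.*

*(b) Suppose that $K$ is known and a $0-1$ polytope $P\subseteq\mathbb R^{3n}$ is given by a linear optimization oracle. The deterministic worst-case number of oracle calls needed for linear optimization over $P[K]$ is exactly $\mu(K)$.*

*Proof.* Let $\mathcal F$ be the set of faces lying in $K$. It has at most $3^n$ elements. Let $W:=B\setminus K$.

(a) We build a set $M$ that is hard as a whole, but has few points above each face in $\mathcal F$.

By the greedy bound for set covering [10] and linear programming duality, there are weights $\omega_x\ge0$ for $x\in K$ that sum to at most one on each $F\in\mathcal F$, and whose total $\mu^*$ satisfies $\mu^*\ge\max\{1,\ \mu(K)/(n+1)\}$. Let $T:=2^{20n}$, $k:=11n$ and $q:=3^k$.

For $v=(v^1,\dots,v^k)$ with each $v^l\in\{0,1\}^2$, let

$$u(v):=(1,v^1)\otimes\dots\otimes(1,v^k)\in\{0,1\}^q.$$

Form $M$ by taking $\lfloor\omega_xT\rfloor$ points $(x,u(v))$ for each $x\in K$, using each $v$ at most once. This is possible because the number $m$ of points is at most $2^{21n}\le4^k$. For $F\in\mathcal F$, the set $M_F$ of points of $M$ with $x\in F$ has at most $T$ elements.

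We bound $xc(conv(M))$ by a tensor power of a fooling set, as in [5]. For a vertex $a$ of the unit square, let $\ell_a$ be the affine function that equals one at $a$ and vanishes at the next two vertices in cyclic order. It is nonnegative on the square, and $\ell_a(a')\ell_{a'}(a)=0$ for $a\ne a'$.

For fixed $v$, the product $\prod_l\ell_{v^l}(t^l)$ is a linear function of $u(t)$. It is nonnegative, and it is positive at $t=v$. For $v\ne t$, either the function of $v$ vanishes at $t$ or the function of $t$ vanishes at $v$. In (F3), the function of each point of $M$ uses some $f_j$ that is positive at that point,, and no two points can share this $f_j$. Hence

$$xc(conv(M))\ge m-1\ge\mu^*T-2^n-1\ge\mu^*T/2.\tag{5}$$

Next, let $d:=23n$, and choose independent uniformly random maps $h_1,\dots,h_d:M\to\{1,\dots,2T\}$. For $F\in\mathcal F$ and $t\in M_F$, each $h_l$ separates $t$ from the rest of $M_F$ with probability at least $1/2$. Since $3^n2^{21n}2^{-d}<1$, we can fix the maps so that every such pair $(F,t)$ has a separating index $l$. Choose one, and put $\pi(F,t):=(l,h_l(t))$. For fixed $F$, these pairs are distinct.

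Introduce a variable $\xi_{(l,h)}\ge0$ for each $l\le d$ and $h\le2T$. Let $R$ be the set of $w=(x,u)\in[0,1]^{n+q}$ for which some $\xi$ satisfies

$$\Big\|(w,1)-\sum_{t\in M_F}\xi_{\pi(F,t)}\,(t,1)\Big\|_\infty\le d\cdot dist(x,F)\qquad\forall F\in\mathcal F.\tag{6}$$

We have $M\subseteq R$. Indeed, for $w\in M$, set $\xi_{(l,h)}=1$ if $h_l(w)=h$ and zero otherwise. If $x\in F$, the sum in (6) equals $(w,1)$. If $x\notin F$, the sum has at most $d$ nonzero terms and the right-hand side is at least $d$.

Set $L:=2d(n+q)+1$. Let $w\in R$ and $F\in\mathcal F$ with $\varepsilon:=dist(x,F)<1/L$. By (6), the number $\theta:=\sum_{t\in M_F}\xi_{\pi(F,t)}$ satisfies $|\theta-1|\le d\varepsilon<1$. The point $w':=\theta^{-1}\sum_{t\in M_F}\xi_{\pi(F,t)}\,t$ lies in $conv(M)$, and

$$\|w-w'\|_1\le(n+q)\big(\|w-\theta w'\|_\infty+|\theta-1|\big)\le(L-1)\varepsilon.$$

By Lemma 6, the polytope $P:=conv(\Gamma(M,W))$ is the convex hull of the lift of $R$ and the layers (ii) and (iii). Since $3^{12n}<T$, (F1) gives

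$$xc(P)\le2dT+\mathcal O(3^n(n+q)+nL)=\mathcal O(nT).$$

The lift of $conv(M)$ is a face of $P[K]$, so (5) completes the proof of (a).

(b) One call for each face of a smallest cover suffices, as in Corollary 12. For the lower bound, take $q=0$ and $L=1$, and let

$$P_\emptyset:=conv(\Gamma(\emptyset,W)),\qquad P_v:=conv(\Gamma(\{v\},W))\quad(v\in K).$$

The minimum of $|z|$ is $n+1$ on $P_\emptyset[K]$ and $n$ on each $P_v[K]$.

Answer every call with a vertex that minimizes the given objective over $P_\emptyset$. Let $s$ be the objective minus this minimum, and let $\sigma$ be as in Lemma 5. The answer is also correct for $P_v$ unless $\sigma(v)<0$. If $\sigma$ takes a negative value, then Lemma 5 gives a face $F\in\mathcal F$, and $\sigma>0$ on $B\setminus F$ by the definition of $F$. Thus the points $v$ ruled out by one call lie in a single member of $\mathcal F$. After fewer than $\mu(K)$ calls, both $P_\emptyset$ and some $P_v$ are consistent with all the answers. $\square$

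## References

[1] G. Angulo, S. Ahmed, S.S. Dey. Forbidding extreme points from the $0-1$ hypercube. Manuscript, 2012.

[2] G. Angulo, S. Ahmed, S.S. Dey, V. Kaibel. Forbidden vertices. Mathematics of Operations Research 40:350–360, 2015. Statements are numbered as in arXiv:1309.2545.

[3] E. Balas. Disjunctive programming. Annals of Discrete Mathematics 5:3–51, 1979.

[4] R.D. Carr and G. Konjevod. Polyhedral combinatorics. In Tutorials on Emerging Methodologies and Applications in Operations Research, Chapter 2. Springer, 2005.

[5] M. Dietzfelbinger, J. Hromkovič, G. Schnitger. A comparison of two lower-bound methods for communication complexity. Theoretical Computer Science 168:39–51, 1996.

[6] S. Fiorini, T. Huynh, S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. Mathematical Programming 190:467–482, 2021.

[7] M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

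[8] X. Jia, O. Svensson, W. Yuan. The exact bipartite matching polytope has exponential extension complexity. Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2023.

[9] M. Laurent and A. Sassano. A characterization of knapsacks with the max-flow-min-cut property. Operations Research Letters 11:105–110, 1992.

[10] L. Lovász. On the ratio of optimal integral and fractional covers. Discrete Mathematics 13:383–390, 1975.

[11] R.K. Martin. Using separation algorithms to generate mixed integer model reformulations. Operations Research Letters 10:119–128, 1991.

[12] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. Operations Research Letters 41:347–350, 2013.

[13] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43:441–466, 1991.
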